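# Strongly consistent forecasting of stationary Gaussian processes whenever it is possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of $m_n$, the conditional mean of $Y_n$ given its entire past, from the observations $Y_1,\dots,Y_{n-1}$ of a centered stationary Gaussian process with unknown covariance. Let $\tau_d$ be the excess variance of the best forecast from $d$ past values, and let $\Theta=\limsup_d\tau_d\log d$. We show that one explicit least-squares forecaster $g$ satisfies
$$
\sqrt{2\Theta}\ \le\ \limsup_{n\to\infty}|g_n-m_n|\ \le\ C\sqrt{\Theta}\qquad\text{almost surely}
$$
for every such process, where $C$ is an absolute constant. The lower bound holds for all forecasters, including those that know the covariance. Hence $g$ is strongly consistent on every stationary Gaussian process on which any forecaster is, and these are exactly the processes with $\tau_d=o(1/\log d)$. No ergodicity, mixing, summability or spectral condition is imposed. The proof combines a stationarity identity for exponentially weighted least squares with the invariance of Gaussian laws under all-pass filters.

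## 1 Introduction

Let $Y=(Y_t)_{t\in\mathbb Z}$ be a real, centered, stationary Gaussian process, and suppose that $Y_1,Y_2,\dots$ are revealed one at a time. A *forecaster* is a sequence of Borel functions $h_n=h_n(Y_1,\dots,Y_{n-1})$. The optimal forecasts from the entire past and from the observed past are
$$
m_n=\mathbb E(Y_n\mid Y_t,\ t<n),\qquad \bar m_n=\mathbb E(Y_n\mid Y_1,\dots,Y_{n-1}).
$$
We call $h$ *strongly consistent* for $Y$ if
$$
h_n-m_n\to0\qquad\text{almost surely.}\tag{1}
$$
This excludes even rare large errors, so it does not follow from a regret bound or from convergence of the time-averaged loss.

Questions of this type go back to Cover [6]. Bailey [1] and Ryabko [15] showed that no forecaster learns the conditional mean almost surely for all stationary ergodic processes. This remains so for Markov chains on a countable state space [8], although a forecaster that knows the law of the chain makes no error at all.

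For Gaussian processes, Schäfer [18] achieved (1) under conditions on the Wold coefficients. Györfi and Sancetta [9] posed the problem of doing without such conditions, with $\bar m_n$ as the target. For (1), this work leaves two questions open. For which Gaussian processes can (1) be achieved at all? Can it be achieved on all of them without knowledge of the covariance? We answer both.

The forecaster is regularized least-squares autoregression with exponential forgetting, averaged over the model order. At time $n$ put
$$
k=\lfloor n^{1/60}\rfloor,\qquad D=k^{8},\qquad \beta=k^{-55},\qquad \kappa=e^{-3k}.\tag{2}
$$
Reading unobserved values as zero, let $a^{(d)}\in\mathbb R^d$ minimize
$$
\beta\sum_{t=1}^{n-1}(1-\beta)^{n-1-t}\Big(Y_t-\sum_{i=1}^d a_iY_{t-i}\Big)^2+\kappa|a|^2,\tag{3}
$$
and set
$$
g_n=\frac1{D-2k}\sum_{d=2k}^{D-1}\ \sum_{i=1}^d a^{(d)}_iY_{n-i}.\tag{4}
$$
For $k<2$ we put $g_n=0$. The exponents in (2) are chosen for ease of proof.

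Our main result, Theorem 1, is a sub-Gaussian tail bound for $g_n-m_n$ that holds for an arbitrary spectral measure. The usual route to such a bound is to show that the empirical covariances converge quickly. In our generality they may converge arbitrarily slowly, or to a random limit, and the fitted coefficients may remain strongly dependent on the current regressor. We therefore do not compare the empirical covariance matrix with the true one. We first bound the average squared error on short blocks of time. We then change the signs of narrow frequency bands at random. This preserves the law of $Y$ and hardly changes the fitted coefficients, and it turns the block bound into a bound at a single time.

Section 2 states the main result, and Section 3 gives examples and discusses related work. Section 4 contains the proof. In Section 5 we prove the matching lower bound and comment on the limits of the results.

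## 2 Setting and main result

We use standard facts on stationary processes from [4]. Write
$$
\sigma_d^2=\operatorname{Var}(Y_0\mid Y_{-1},\dots,Y_{-d}),\qquad \sigma^2=\lim_{d\to\infty}\sigma_d^2,
$$
so that $\sigma_0^2=\mathbb EY_0^2$. The innovations $\xi_t=Y_t-m_t$ are independent $N(0,\sigma^2)$ variables, and $\xi_t$ is independent of $(Y_s)_{s<t}$. The case $\sigma=0$ is allowed. Define
$$
\tau_d=\sigma_d^2-\sigma^2,\qquad \Theta=\limsup_{d\to\infty}\tau_d\log d\in[0,\infty].
$$
The sequence $\tau_d$ always decreases to zero, but it may do so arbitrarily slowly.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For each $K>0$ there is $n_0(K)$ such that, for every centered stationary Gaussian process with $\sigma_0^2\le K$, the forecaster (2)–(4) satisfies*
$$
\mathbb P\Big(|g_n-m_n|>C_0\sqrt{y\,(\tau_k+k^{-1/3})}\Big)\le 6e^{-y}+n^{-2},\qquad n\ge n_0(K),\quad y\ge1.\tag{5}
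$$
*Consequently, for every centered stationary Gaussian process,*
$$
\limsup_{n\to\infty}|g_n-m_n|\le 11\,C_0\sqrt{\Theta}\qquad\text{almost surely.}\tag{6}
$$

Up to the constant, (6) is optimal for each individual process. Theorem 2 in Subsection 5.2 shows that every forecaster has an upper limit of at least $\sqrt{2\Theta}$. The two theorems together give the following characterization.

**Corollary.** *For a centered stationary Gaussian process $Y$ the following are equivalent.*

1. *Some forecaster, which may depend on the law of $Y$, is strongly consistent for $Y$.*
2. *$\bar m_n-m_n\to0$ almost surely.*
3. *$\tau_d\log d\to0$.*
4. *The forecaster (2)–(4) is strongly consistent for $Y$.*

*In this case also $g_n-\bar m_n\to0$ almost surely.*

A rule that succeeds whenever any rule does is called *optimistically universal* by Hanneke [10]. The Markov example of [8] shows that there is no such rule for (1) among general stationary processes. The corollary shows that there is one among Gaussian processes.

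## 3 Examples and results related to Theorem 1

Let $\phi_j$ denote the partial autocorrelations of $Y$, so that $\sigma_d^2=\sigma_0^2\prod_{j\le d}(1-\phi_j^2)$. If $\sigma>0$, then $\sum\phi_j^2<\infty$ and
$$
\tau_d\sim\sigma^2\sum_{j>d}\phi_j^2 .
$$
Thus $g$ is strongly consistent as soon as $\sum\phi_j^2\log j<\infty$. This covers fractionally integrated noise with parameter $|\delta|<1/2$, where $\phi_j=\delta/(j-\delta)$. It also covers the moving average $Y_t=\xi_t-\xi_{t-1}$, where $|\phi_j|=1/(j+1)$. If the spectral measure vanishes on an arc, then $\sigma_d$ decays geometrically, since a proper closed arc has logarithmic capacity less than one. In that case $\Theta=0$ however slowly the covariances decay.

Next, let $Y$ be standard white noise plus independent Gaussian sinusoids with arbitrary frequencies $\omega_j$ and summable variances $p_j$. This process is not ergodic, and even its entire trajectory does not determine the $p_j$. For $r=1-J^{-2}$, consider
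$$
B(z)=\prod_{j\le J}\prod_{\pm}\frac{1-e^{\pm i\omega_j}z}{1-re^{\pm i\omega_j}z}.
$$
This filter has $B(0)=1$ and removes the first $J$ sinusoids. Its modulus is at most $1+O(1/J)$ on the unit circle and at most $16^J$ on $|z|=1+J^{-2}/2$. Truncating its power series at degree $J^4$ and using $\sigma^2\ge1$ gives
$$
\tau_{J^4}=O\Big(J^{-1}+\sum_{j>J}p_j\Big).
$$
So $g$ learns the conditional mean whenever $\sum_{j>J}p_j=o(1/\log J)$, although the covariance cannot be learned.

The closest earlier result is due to Schäfer [18]. For ergodic Gaussian processes with absolutely summable Wold coefficients, his estimator tracks almost surely the conditional mean given a growing number of recent values. He also gives sufficient conditions under which this yields (1). Györfi and Sancetta [9] present further positive and negative findings. Sancetta [17] treats stable autoregressions whose coefficients satisfy $\sum j^{2\lambda}a_j^2<\infty$ for some $\lambda>1/2$, and controls the forecast errors uniformly in time, in probability. His assumption implies $\tau_d=o(1/d)$. The corollary replaces these sufficient conditions by one that is also necessary.

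Universal results are known for weaker criteria. Time-averaged errors can be made to vanish for all stationary ergodic Gaussian processes [2, 7], and also for general stationary ergodic processes under a moment condition [14]. Precise mean-square asymptotics for least-squares forecasts from the same realization are available under summability and invertibility assumptions [12]. Least squares has been analyzed without mixing for correctly specified finite-dimensional linear systems [19]. We know of no earlier bound like (5) for an arbitrary spectral measure.

Several ingredients of our proof are borrowed. Exponential forgetting and the order recursion (18) are standard in adaptive filtering [11], and averaging over model orders appears in [20]. Lai and Wei [13] use log-determinants to control leverages. The smooth frequency partition is of Coifman–Meyer type [5], and the invariance of Gaussian laws under changes of phase underlies the method of surrogate data [21]. The estimates specific to this paper are the self-normalized bound (8), the leverage bound (15), and the passage from blocks to a single time in Step 6.

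## 4 Proof of Theorem 1

Fix $K$. All statements below are for sufficiently large $k$, depending only on $K$. The letters $C,c$ denote positive absolute constants that may change from line to line.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(k^{-p})$ for every $p$. A random quantity is *negligible* if its expected norm is $O(e^{-pk})$ for every $p$. In both definitions the implied constant depends only on $p$ and $K$. We may intersect polynomially many events that hold w.o.p. By Markov's inequality, a negligible quantity is w.o.p. smaller than $\kappa^2$, even after multiplication by $e^{Ck}$.

In addition to (2), put
$$
M=k^{12},\qquad L=k^{15},\qquad \eta=k^{-15}.
$$
For positive definite $V$ we write $\|z\|_V^2=z^\top Vz$. The relation $V'\approx V$ means $(1-\eta)V\preceq V'\preceq(1+\eta)V$.

### Step 1. A stationary version of the forecaster

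Let $x_t=(Y_t,\dots,Y_{t-D+1})^\top$. Let $w_s=\beta(1-\beta)^{-s-1}$ for $s<0$ and $w_s=0$ for $s\ge0$. Define the weighted Gram matrix and the *leverage* by
$$
V_t=\kappa I+\sum_s w_s\,x_{t+s}x_{t+s}^\top,\qquad \ell_t=x_t^\top V_t^{-1}x_t .
$$
For positive definite $V$ and $0\le d<D$, let $A_d(V)$ minimize $A^\top VA$ over all vectors of the form $A=(1,A_1,\dots,A_d,0,\dots,0)^\top$. Denote the minimum by $v_d(V)$. It is nonincreasing in $d$ and at most $V_{11}$. Put
$$
\bar A(V)=\frac1{D-2k}\sum_{d=2k}^{D-1}A_d(V),\qquad e_t=\langle\bar A(V_t),x_t\rangle,\qquad F_t=e_t-\xi_t .
$$
If the infinite past were used in (3), then $m_n-g_n$ would equal $F_n$. The process $(F_t)$ is stationary, and $F_t$ is a function of $(Y_s)_{s<t}$.

We shall use the stability estimate
$$
V'\approx V\quad\Longrightarrow\quad |\langle \bar A(V')-\bar A(V),z\rangle|\le 2\eta\sqrt{V_{11}}\,\|z\|_{V^{-1}}.\tag{7}
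$$
To see this, let $A=A_d(V)$ and $\Delta=A_d(V')-A$. The normal equations give $\Delta^\top VA=0$ and $\Delta^\top V'(A+\Delta)=0$. Hence
$$
(1-\eta)\|\Delta\|_V^2\le\Delta^\top V'\Delta=-\Delta^\top(V'-V)A\le\eta\|\Delta\|_V\sqrt{V_{11}}.
$$
Cauchy–Schwarz and averaging over $d$ yield (7).

### Step 2. A self-normalized bound

Let $(z_t)$ be any scalar centered stationary Gaussian process. Put $N=1/\beta$ and $S=N^{-1}\sum_{j=1}^Nz_{-j}^2$. We claim that
$$
\mathbb P(z_0^2\ge 32ys,\ S\le s)\le2e^{-y},\qquad s>0,\quad 0<y\le N/8.\tag{8}
$$

Set $\gamma=2y/(Ns)$, and let $\tilde z$ be $z$ plus independent Gaussian white noise of variance $1/\gamma$. Let $\nu_i=\operatorname{Var}(z_0\mid\tilde z_{-1},\dots,\tilde z_{-i})$ and $\nu=\nu_N$. Let $\Gamma$ be the covariance matrix of $(z_{-1},\dots,z_{-N})$. A covariance determinant is the product of the successive conditional variances, so stationarity gives
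$$
\det(I+\gamma\Gamma)=\prod_{i=0}^{N-1}(1+\gamma\nu_i)\ge(1+\gamma\nu)^N.
$$
Reweighting the law of $z$ by $e^{-\gamma NS/2}=e^{-yS/s}$ amounts to conditioning on $\tilde z_{-1}=\dots=\tilde z_{-N}=0$. Therefore, for $a\ge0$ with $2a\nu<1$,
$$
\mathbb E\,e^{az_0^2-yS/s}\le(1+\gamma\nu)^{-N/2}(1-2a\nu)^{-1/2}.
$$
If $\nu\ge4s$, take $a=0$ to get $\mathbb P(S\le s)\le e^y(1+8y/N)^{-N/2}\le e^{-y}$. If $\nu<4s$, take $a=1/(16s)$, which bounds the probability in (8) by $\sqrt2\,e^{-2y+y}$. This proves (8).

Now let $(z_t)$ be a centered stationary Gaussian process with values in a subspace of $\mathbb R^D$ of dimension at most $q$, where $1\le q\le D$. Assume $\mathbb E|z_0|^2\le DK$, and let $W=\kappa'I+\sum_sw_sz_sz_s^\top$ with $\kappa'\ge e^{-4k}$. Then
$$
z_0z_0^\top\preceq 2000\,kq\,W\qquad\text{w.o.p.}\tag{9}
$$

Indeed, w.o.p. $|z_{-j}|\le e^k$ for $0\le j\le N$. If (9) fails, some $\theta$ in the subspace has $\theta^\top W\theta\le1$ and $\langle\theta,z_0\rangle^2>2000kq$. Then $|\theta|\le e^{2k}$. Moreover, $N^{-1}\sum_{j=1}^N\langle\theta,z_{-j}\rangle^2\le e$, because $w_{-j}\ge1/(eN)$ for $1\le j\le N$.

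The ball of radius $e^{2k}$ in the subspace has an $e^{-k}$-net of at most $e^{5kq}$ points. For the net point $\theta'$ nearest to $\theta$, the scalar process $\langle\theta',z_t\rangle$ satisfies the event in (8) with $s=9$ and $y=6kq$. A union bound proves (9).

Applying (9) to $(x_t)$ with $q=D$ gives $\ell_t\le Ck^9$ w.o.p. The recursion
$$
V_{t+1}=(1-\beta)V_t+\beta\kappa I+\beta x_tx_t^\top
$$
shows that $(1-\beta)V_t\preceq V_{t+1}\preceq(1+\beta\ell_t)V_t$. Since $\beta Lk^9=k^{-31}$, we obtain w.o.p.
$$
V_t\approx V_0\quad\text{and}\quad\|x_t\|^2_{V_0^{-1}}\le Ck^9\quad\text{for all }|t|\le2L,\qquad (V_0)_{11}\le k.\tag{10}
$$
The last bound holds because every moment of $(V_0)_{11}$ is bounded in terms of $K$.

### Step 3. Filters that nearly preserve the Gram matrix

We identify a real sequence $(f_s)$ with its transfer function $f(\lambda)=\sum_sf_se^{-is\lambda}$, and write $(f*z)_t=\sum_sf_sz_{t-s}$.

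Fix a function $\psi:\mathbb R\to[0,1]$ of Gevrey class 2 that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Thus $|\psi^{(p)}|\le C^{p+1}(p!)^2$ for all $p$. Bounds of this form are preserved under composition with a fixed entire function [16].

For an integer $2\le J\le M$, let $I_j=[\pi j/J,\pi(j+1)/J]$ for $0\le j<J$. Define even functions $\chi_0,\dots,\chi_J$ on $[-\pi,\pi]$ by setting, for $\lambda\in I_j$,
$$
\chi_j(\lambda)=\cos\big(\tfrac\pi2\psi(J\lambda/\pi-j)\big),\qquad \chi_{j+1}(\lambda)=\sin\big(\tfrac\pi2\psi(J\lambda/\pi-j)\big),
$$
with all other $\chi_i$ vanishing on $I_j$. Then $\sum_j\chi_j^2=1$, and $\chi_j$ is supported in $\pm(I_{j-1}\cup I_j)$, where $I_{-1}=I_J=\emptyset$.

Call a real filter $f$ *$J$-smooth* if $|f|\le1$ and $|f^{(p)}|\le C^{p+1}J^p(p!)^2$ for all $p$, with a sufficiently large fixed $C$. The filters $\chi_j$ and $\chi_j^2$ are $J$-smooth. Integrating by parts $p$ times and optimizing over $p$ gives
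$$
|f_s|\le Ce^{-c\sqrt{|s|/J}}.\tag{11}
$$
Hence the contribution of the lags $|s|>Jk^3$ to $(f*x)_t$ or $(f*\xi)_t$ is negligible. Note that $Jk^3\le L$.

By Parseval's identity, $\sum_{|s|\le L}|f_s|\le\sqrt{2L+1}$. With (10) this gives $\|(f*x)_0\|_{V_0^{-1}}\le Ck^{12}$ w.o.p. So (7) shows that, for each fixed $J$-smooth $f$, w.o.p.
$$
|\langle\bar A(V)-\bar A(V_0),z\rangle|\le\frac1k\quad\text{for all }V\approx V_0\text{ and all }z\in\{(f*x)_0\}\cup\{x_t:|t|\le L\}.\tag{12}
$$

Now let $\mathbf f=(f^j)$ be a family of at most $M+1$ filters that are $J$-smooth and satisfy $\sum_j|f^j|^2=1$. We claim that
$$
V_0^{\mathbf f}:=\kappa I+\sum_j\sum_sw_s\,(f^j*x)_s(f^j*x)_s^\top\approx V_0\qquad\text{w.o.p.}\tag{13}
$$
The identity $\sum_j|f^j|^2=1$ means that $\sum_j\sum_af^j_af^j_{a-h}=\mathbf 1_{h=0}$. Therefore
$$
V_0^{\mathbf f}-V_0=\sum_j\sum_{a,b}f^j_af^j_b\sum_s(w_s-w_{s-a})\,x_{s-a}x_{s-b}^\top.\tag{14}
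$$
By (11), the terms with $\max(|a|,|b|)>L$ have a negligible sum.

For the other terms, take $\theta$ with $\theta^\top V_0\theta=1$ and put $z_t=\langle\theta,x_t\rangle$. On the event (10), we have $z_t^2\le Ck^9$ for $|t|\le2L$. For $|a|\le L$,
$$
|w_s-w_{s-a}|\le2\beta L\,w_s+\beta\mathbf 1_{|s|\le L},\qquad \sum_sw_sz_{s-a}^2\le2+C\beta Lk^9\le3.
$$
By Cauchy–Schwarz, the quadratic form of the innermost sum in (14) at $\theta$ is at most $C\beta Lk^9$ in absolute value. Also $\sum_j(\sum_{|a|\le L}|f_a^j|)^2\le2L+1$. The total is thus at most $C\beta L^2k^9=Ck^{-16}$. Since $V_0\succeq\kappa I$, the negligible part adds at most $\kappa$ w.o.p. This proves (13).

### Step 4. The leverage on short blocks

We show that, for each integer interval $B$ with $M\le|B|\le2M$,
$$
\sum_{t\in B}\ell_t\le(1+C/k)\,D\,|B|\qquad\text{w.o.p.}\tag{15}
$$
The leading constant $1$ is essential in Step 5. In the present step we use the filters $\chi_j$ with $J=D$.

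*Each band has low rank.* Let $E(\lambda)=(1,e^{-i\lambda},\dots,e^{-i(D-1)\lambda})^\top$. Let $P_j$ be the orthogonal projection onto the span of the real and imaginary parts of the derivatives $E^{(p)}(\pi j/D)$, $0\le p<k$. Its rank is at most $2k$. On the support of $\chi_j$, Taylor's formula gives
$$
|(I-P_j)E(\lambda)|\le\sqrt D\,\pi^k/k!.
$$
By the spectral representation of $Y$, the vector $z^j_t=P_j(\chi_j*x)_t$ differs negligibly from $(\chi_j*x)_t$. Put
$$
\tilde V_t=\kappa I+\sum_j\sum_sw_s\,z^j_{t+s}z^{j\top}_{t+s},\qquad \Phi_t=\sum_j\|z_t^j\|^2_{\tilde V_t^{-1}}.
$$
Then $\tilde V_0=\sum_jW_j$, where
$$
W_j=\frac{\kappa}{D+1}I+\sum_sw_s\,z_s^jz_s^{j\top}.
$$
Set $\rho=4000k^2$. Let $U_j=z_0^jz_0^{j\top}$ if this matrix is $\preceq\rho W_j$, and let $U_j=0$ otherwise. By (9) with $q=2k$, w.o.p. $\Phi_0$ equals
$$
Z=\operatorname{tr}\Big(\tilde V_0^{-1}\sum_jU_j\Big).
$$

*The mean of $Z$.* We have $\tilde V_1\succeq(1-\beta)(\tilde V_0+\beta\sum_jU_j)$ and $\sum_jU_j\preceq\rho\tilde V_0$. Since $\log(1+a)\ge a/(1+a)$,
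$$
\log\det\tilde V_1-\log\det\tilde V_0\ge D\log(1-\beta)+\frac{\beta Z}{1+\beta\rho}.
$$
Both log-determinants are integrable, and by stationarity they have the same mean. Hence
$$
\mathbb EZ\le(1+C\beta\rho)D.\tag{16}
$$

*Concentration of $Z$.* Assign the common endpoints of the intervals $I_i$ so that the sets $\pm I_i$ are disjoint. The spectral components of $Y$ on these sets are independent real processes, and component $i$ affects only $z^i$ and $z^{i+1}$. Let $\tilde V_-$ and $U_-$ be the sums of the $W_j$ and of the $U_j$ over $j\notin\{i,i+1\}$. Then $Z_i=\operatorname{tr}(\tilde V_-^{-1}U_-)$ does not depend on component $i$, and
$$
Z-Z_i=\operatorname{tr}\big(\tilde V_0^{-1}(U_i+U_{i+1})\big)-\operatorname{tr}\big((\tilde V_-^{-1}-\tilde V_0^{-1})U_-\big).
$$
Put $p_i=\operatorname{tr}(\tilde V_0^{-1}(W_i+W_{i+1}))$. Both traces above lie in $[0,\rho p_i]$. This follows from $0\preceq U_j\preceq\rho W_j$, from $\tilde V_-^{-1}\succeq\tilde V_0^{-1}$, and from the identity $\operatorname{tr}((\tilde V_-^{-1}-\tilde V_0^{-1})\tilde V_-)=p_i$.

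Clearly $\sum_ip_i\le2D$. The multiple of the identity in $W_j$ contributes at most $1$ to $\operatorname{tr}(\tilde V_0^{-1}W_j)$. The remainder of $W_j$ has rank at most $2k$ and is $\preceq\tilde V_0$, so it contributes at most $2k$. Thus $p_i\le6k$, and we have the deterministic bound
$$
\sum_i(Z-Z_i)^2\le R^2,\qquad R^2:=12\rho^2kD=Ck^{13}.
$$

We use the modified logarithmic Sobolev inequality [3, Theorem 6.6]. It states that if $Z$ is a bounded function of independent variables, and $Z_i$ is any function of all but the $i$-th of them, then
$$
\lambda\mathbb E(Ze^{\lambda Z})-\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Z}\le\sum_i\mathbb E\big(e^{\lambda Z}\varphi(-\lambda(Z-Z_i))\big),\qquad\varphi(a)=e^a-a-1.
$$
Since $\varphi(a)\le a^2$ for $|a|\le1$, the right side is at most $\lambda^2R^2\,\mathbb Ee^{\lambda Z}$ for $0<\lambda\le1/R$. Equivalently, the derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda Z}$ is at most $R^2$ in this range. Integration gives $\mathbb Ee^{(Z-\mathbb EZ)/R}\le e$. Thus w.o.p. $Z\le\mathbb EZ+\sqrt k\,R$, where $\sqrt k\,R=Ck^7=CD/k$. With (16) and stationarity we obtain, for each $t$,
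$$
\Phi_t\le(1+C/k)D\qquad\text{w.o.p.}\tag{17}
$$

*Return to $\ell_t$.* By stationarity we may take $B=\{1,\dots,|B|\}$. Let $B^+$ be $B$ enlarged by $Dk^3=M/k$ points on each side. We have $x=\sum_j\chi_j*\chi_j*x$. By (11), for $t\in B$ the vector $x_t$ therefore differs negligibly from $\sum_j(\chi_j*(\mathbf 1_{B^+}z^j))_t$.

The map $(y^j)\mapsto\sum_j\chi_j*y^j$ is a contraction in $\ell^2$, because $\sum_j\chi_j^2=1$. Applying it after multiplication by $V_0^{-1/2}$ gives, w.o.p.,
$$
\Big(\sum_{t\in B}\|x_t\|^2_{V_0^{-1}}\Big)^{1/2}\le\Big(\sum_{t\in B^+}\sum_j\|z_t^j\|^2_{V_0^{-1}}\Big)^{1/2}+1.
$$
By (10) and the time shifts of (13), w.o.p. the matrices $V_t$ and $\tilde V_t$ lie between $(1-C\eta)V_0$ and $(1+C\eta)V_0$ for all $t\in B^+$. Now (15) follows from (17).

### Step 5. The error on short blocks

Write $e_{d,t}=\langle A_d(V_t),x_t\rangle$. Let $\ell_t^{(d)}$ be the leverage of the first $d$ coordinates of $x_t$ with respect to the leading $d\times d$ block of $V_t$, with $\ell_t^{(0)}=0$. The block of $V_t$ with indices $2,\dots,d+1$ is the leading $d\times d$ block of $V_{t-1}$. Taking a Schur complement therefore gives
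$$
\ell^{(d+1)}_t=\frac{e_{d,t}^2}{v_d(V_t)}+\ell^{(d)}_{t-1}.\tag{18}
$$
Let $B$ be an interval of length $M$, and let $B'$ be $B$ extended by $D$ points to the right. When (18) is iterated, the term with indices $(d,t)$ appears in $\ell_{t+D-1-d}$. By convexity of the square and monotonicity of $v_d$,
$$
\sum_{t\in B}e_t^2\le\frac1{D-2k}\sum_{t\in B}\sum_{d=2k}^{D-1}e_{d,t}^2\le\frac{\max_{t\in B}v_{2k}(V_t)}{D-2k}\sum_{t\in B'}\ell_t.\tag{19}
$$

To bound $v_{2k}(V_0)$, we compare with the population predictors. Write
$$
r_{d,t}=Y_t-\mathbb E(Y_t\mid Y_{t-1},\dots,Y_{t-d})=\langle\alpha_d,x_t\rangle.
$$
The Durbin–Levinson recursion, stopped if some $\sigma_d$ vanishes, provides such vectors $\alpha_d$ with $\ell^1$ norm at most $2^d$. We use $\alpha_k,\dots,\alpha_{2k}$ as competitors in the definition of $v_{2k}$ and average the resulting bounds. Since $w_{s+d}\le(1-\beta)^{-d}w_s$,
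$$
v_{2k}(V_0)\le16^k\kappa+(1-\beta)^{-2k}\sum_sw_sH_s,\qquad H_s=\frac1{k+1}\sum_{d=k}^{2k}r_{d,s+d}^2.
$$

For fixed $s$, the variables $r_{d,s+d}$ are successive innovations of the sequence $Y_s,Y_{s+1},\dots$. They are therefore independent, and their variances are at most $\sigma_k^2$. Hence $\mathbb EH_s\le\sigma_k^2$, and $H_s-\mathbb EH_s$ has $L^p$ norm $O(k^{-1/2})$ for every $p$. By Minkowski's inequality the same holds for $\sum_sw_sH_s$. Since $16<e^3$, it follows that w.o.p.
$$
v_{2k}(V_0)\le\sigma_k^2+2k^{-1/3}.
$$
Inserting this bound, its time shifts and (15) into (19), we get
$$
\frac1M\sum_{t\in B}e_t^2\le\sigma_k^2+3k^{-1/3}\qquad\text{w.o.p.}\tag{20}
$$

Recall that $e_t=\xi_t+F_t$, where $F_t$ depends only on the past. If $\sigma>0$, the variable
$$
\exp\sum_{t\in B}\Big(-\frac{\xi_tF_t}{2\sigma^2}-\frac{F_t^2}{8\sigma^2}\Big)
$$
has mean one. So, with probability at least $1-e^{-k}$,
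$$
\sum_{t\in B}e_t^2\ge\sum_{t\in B}\xi_t^2+\frac12\sum_{t\in B}F_t^2-4\sigma^2k.
$$
For $\sigma=0$ this inequality is trivial. Also $M^{-1}\sum_{t\in B}\xi_t^2\ge\sigma^2-1/k$ w.o.p. Combining these bounds with (20) yields
$$
\frac1M\sum_{t\in B}F_t^2\le2\tau_k+7k^{-1/3}\qquad\text{w.o.p.}\tag{21}
$$

### Step 6. The error at a single time

We now use the filters $\chi_j$ with $J=M$. Freeze the coefficients at time $0$ and put
$$
G_t=\langle\bar A(V_0),x_t\rangle-\xi_t,\qquad X_j=(\chi_j^2*G)_0.
$$
Then $F_0=G_0=\sum_jX_j$.

We first bound $\sum_jX_j^2$. Every finitely supported sequence $z$ satisfies
$$
\sum_j(\chi_j^2*z)_0^2\le\frac CM\sum_s\frac{z_s^2}{(1+s^2/M^2)^2}.\tag{22}
$$
To see this, put $z'_s=z_s/(1+s^2/M^2)$ and $q_j=\chi_j^2-M^{-2}(\chi_j^2)''$. Then $(\chi_j^2*z)_0=(q_j*z')_0$. The functions $q_j$ are bounded by $C$, their supports have measure at most $4\pi/M$, and each frequency lies in at most two of the supports. Cauchy–Schwarz and Parseval's identity give (22).

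By (10) and (12), w.o.p. $|G_t-F_t|\le1/k$ for all $|t|\le L$. On the event (10) we also have $|\bar A(V_0)|^2\le k/\kappa$. By (11), the times $|t|>L$ thus contribute w.o.p. at most $\kappa$ to each $X_j$. Apply (22) to $(G_t\mathbf 1_{|t|\le L})$, cover $[-L,L]$ by consecutive intervals of length $M$, and use (21) on each of them. The result is
$$
\sum_jX_j^2\le Q:=C(\tau_k+k^{-1/3})\qquad\text{w.o.p.}\tag{23}
$$

Split $F_0=S_0+S_1+S_2$, where $S_b$ is the sum of the $X_j$ with $j\equiv b\pmod3$. Fix $b$, and fix signs $\varepsilon_j=\pm1$ for $j\equiv b$. Define a filter $u$ on $[0,\pi]$ as follows.

- On $I_{j-1}\cup I_j$, where $j\equiv b$, let $u=\varepsilon_j$.
- On the interval $I_{j+1}$ between two such pairs, let $u=\varepsilon_j$ if $\varepsilon_{j+3}=\varepsilon_j$. Otherwise let $u(\lambda)=\varepsilon_j\exp(i\pi\psi(M\lambda/\pi-j-1))$.
- On any remaining interval at an end of $[0,\pi]$, continue $u$ as a constant.

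Extend $u$ by $u(-\lambda)=\overline{u(\lambda)}$. Then $u$ is $M$-smooth, $|u|=1$, and $u\chi_j^2=\varepsilon_j\chi_j^2$ for $j\equiv b$.

Filtering by $u$ does not change the matrix spectral measure of the stationary Gaussian pair $(Y,\xi)$. Hence $(u*Y,u*\xi)$ has the same law as $(Y,\xi)$. The Gram matrix of $u*Y$ at time $0$ is the matrix $V_0^u$ of (13) for the family consisting of $u$ alone. Evaluating $S_b$ on the filtered pair, we see that $S_b$ has the same law as
$$
\sum_{j\equiv b}\varepsilon_jX_j+\big\langle\bar A(V_0^u)-\bar A(V_0),\,(f*x)_0\big\rangle,\qquad f=\sum_{j\equiv b}\varepsilon_j\chi_j^2.
$$
The filter $f$ is $M$-smooth. By (12) and (13), the second term is w.o.p. at most $1/k$ in absolute value. The bound on the failure probability is the same for every choice of signs.

We now average over independent uniform signs and apply Hoeffding's inequality conditionally on $Y$. With (23) this gives, for every $p$,
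$$
\mathbb P\big(|S_b|>\sqrt{2yQ}+1/k\big)\le2e^{-y}+O(k^{-p}).
$$
Summing over $b$ and using stationarity, we obtain
$$
\mathbb P\big(|F_n|>3\sqrt{2yQ}+3/k\big)\le6e^{-y}+O(k^{-p}).\tag{24}
$$

It remains to remove the unobserved past. Let $V_n'$ be obtained from $V_n$ by replacing $Y_t$ with zero for $t\le0$. Then $Y_n-g_n=\langle\bar A(V_n'),x_n\rangle$ and
$$
\mathbb E\|V_n'-V_n\|\le2DK(1-\beta)^{n-D}.
$$
Since $n\beta\ge k^5$, this difference is negligible, so $V_n'\approx V_n$ w.o.p. By (12), shifted to time $n$, we have $|m_n-g_n-F_n|\le1/k$ w.o.p. As $n<(k+1)^{60}$, the choice $p=121$ in (24) proves (5).

Finally, take $y=2\log n$ in (5). The Borel–Cantelli lemma and the relation $\log n/\log k\to60$ give (6), because $\sqrt{120}<11$. This completes the proof of Theorem 1. ∎

## 5 Further remarks

### 5.1 Comments on Theorem 1

Since $\tau_k\to0$ always holds, (5) shows that $g_n-m_n\to0$ in probability for every centered stationary Gaussian process, including those with $\Theta=\infty$. If $\tau_d$ decays polynomially, then (5) gives a polynomial almost sure rate.

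The result is asymptotic, and the parameters (2) are not intended for practical use. We have not determined the best constant in (6). In particular, we do not know whether one forecaster attains $\sqrt{2\Theta}$ for every process with $0<\Theta<\infty$.

### 5.2 A divergence result

The following theorem gives the exact almost sure error of the best forecaster that knows the law of the process.

**Theorem 2.** *For every centered stationary Gaussian process and every forecaster $h$, almost surely*
$$
\limsup_{n\to\infty}|h_n-m_n|\ \ge\ \sqrt{2\Theta}\ =\ \limsup_{n\to\infty}|\bar m_n-m_n|.
$$

*Proof.* For $t\ge1$, the variable $b_t=m_t-\bar m_t$ is centered Gaussian with variance $\tau_{t-1}$, and it is independent of $Y_1,\dots,Y_{t-1}$. The Gaussian tail bound and the Borel–Cantelli lemma give $\limsup|b_t|\le\sqrt{2\Theta}$. Since $\bar m$ is itself a forecaster, it suffices to prove the inequality for $h$. We may assume $\Theta>0$.

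The identity $b_t=(Y_t-\bar m_t)-\xi_t$ expresses $(b_t)$ as the difference of two orthogonal sequences, each with variances at most $\sigma_0^2$. Hence $\mathbb E(\sum_tc_tb_t)^2\le4\sigma_0^2\sum_tc_t^2$ for all finitely supported $(c_t)$. By duality,
$$
\sum_{s\ge1}(\mathbb Eb_sb_t)^2\le4\sigma_0^2\tau_{t-1}\le4\sigma_0^4.\tag{25}
$$

Fix $0<\Theta'<\Theta$ and $0<y<\sqrt{2\Theta'}$. Let $n$ tend to infinity along a subsequence with $\tau_n\ge\Theta'/\log n$. For large $n$ there is a set $S$ of integers in $(n/2,n]$ such that
$$
|S|\ge\frac{n}{4\log^5n},\qquad\sum_{s\in S\setminus\{t\}}(\mathbb Eb_sb_t)^2\le\log^{-4}n\quad\text{for all }t\in S.\tag{26}
$$
To find it, retain each integer independently with probability $\log^{-5}n$, and then delete every retained $t$ that violates the second condition. By (25) and Markov's inequality, a retained point is deleted with probability at most $4\sigma_0^4/\log n\le1/2$. The expected number of survivors is thus at least $n/(4\log^5n)$.

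Let $\tilde b_t=b_t+\zeta_t/\log n$, where the $\zeta_t$ are independent standard normal variables that are independent of $Y$. For $t\in S$, let $\mathcal G_t$ be generated by $Y_1,\dots,Y_{t-1}$ and by the $\tilde b_s$ with $s\in S$, $s<t$.

Conditionally on $Y_1,\dots,Y_{t-1}$, these $\tilde b_s$ have a covariance matrix that is $\succeq(\log n)^{-2}I$. Their conditional covariances with $b_t$ are still $\mathbb Eb_sb_t$, since $b_t$ is independent of $Y_1,\dots,Y_{t-1}$. Therefore (26) gives
$$
\operatorname{Var}(\tilde b_t\mid\mathcal G_t)\ge\tau_{t-1}+\log^{-2}n-\log^2n\cdot\log^{-4}n=\tau_{t-1}\ge\frac{\Theta'}{\log n}.
$$

Consider the events $E_t=\{|h_t-\bar m_t-\tilde b_t|\le y\}$. The variable $h_t-\bar m_t$ and the events $E_s$ with $s\in S$, $s<t$, are $\mathcal G_t$-measurable. Among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean. Hence
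$$
\mathbb P(E_t\mid\mathcal G_t)\le\mathbb P\big(|N(0,\Theta'/\log n)|\le y\big)=1-n^{-y^2/(2\Theta')+o(1)}.
$$
By successive conditioning,
$$
\mathbb P\Big(\bigcap_{t\in S}E_t\Big)\le\exp\big(-n^{1-y^2/(2\Theta')+o(1)}\big)\to0.
$$

Moreover, $\max_{t\le n}|\zeta_t|/\log n\to0$ in probability. So for each $y'<y$, the probability that $|h_t-m_t|>y'$ for some $t\in(n/2,n]$ tends to one along the subsequence. Almost surely, infinitely many of these events occur. Letting $y'\uparrow y$, $y\uparrow\sqrt{2\Theta'}$ and $\Theta'\uparrow\Theta$ along countable sequences finishes the proof. ∎

Theorem 2 gives the equivalence of statements 1–3 in the corollary. Theorem 1 shows that statement 3 implies statement 4, which trivially implies statement 1. The final assertion follows from statements 2 and 4.

### 5.3 The conditional mean given the observed past

Theorems 1 and 2 imply that, almost surely,
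$$
\limsup_{n\to\infty}|g_n-\bar m_n|\le(11C_0+\sqrt2)\sqrt\Theta.
$$
Thus $g$ has the property asked for by Györfi and Sancetta [9] on every stationary Gaussian process whose optimal forecast almost surely forgets the unobserved past. For the target $\bar m_n$ we claim only this sufficiency. Theorem 2 has no analogue for that target, since a forecaster that knows the covariance can output $\bar m_n$ exactly.
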